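# How Far Can the Bethe Approximation Fall Short? Bounds for Binary Networks with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief optimization descends on the Bethe free energy of a binary network. We ask what the global minimum of this function guarantees when nothing is assumed about the graph or the weights. Let $Z$ be the partition function and $Z_b$ its Bethe estimate. We show that $Z_b/Z$ is at least the squared Bhattacharyya overlap between the true distribution and any factorized one. Thus $Z_b$ dominates the factorized $\alpha$-divergence bound at $\alpha=1/2$, where the usual comparison with mean field gives only $\alpha\to0$. The statement fails for $\alpha\ge0.583$. We also show that $Z\le 2^{0.381n}Z_b$ for every network with $n$ units, and that the exponent cannot be lowered below $1/3$. Finally, under a spectral condition on the weights, we obtain upper bounds on $Z$ by convex minimization, with edge counting numbers far larger than spanning trees allow. All these bounds are one-sided, and we do not determine the optimal constants.

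## 1 INTRODUCTION

The fixed points of loopy belief propagation are the stationary points of the Bethe free energy (Yedidia et al., 2000). For binary networks, Welling and Teh (2001) eliminated the pairwise probabilities in closed form and minimized over the marginals, a method they called belief optimization (BO). They argued that the approximation should become exact for very large weights, but did not see this in their experiments. They also asked whether poor results are due to the search for the minimum or to the minimum itself.

This paper is about the minimum itself. On a frustrated network with large weights it can lie arbitrarily far below the true free energy. How far can it lie above?

Two general answers are available. The Bethe minimum is at most the mean field minimum, which gives $Z\le2^nZ_b$. Clamping gives $Z\le2^kZ_b$ if deleting $k$ units leaves a forest (Weller and Jebara, 2014). On a fully connected network both allow essentially one bit of error per unit. Sharper bounds on the mean field error grow with the weights (Jain et al., 2019), and for large weights mean field really can lose almost a bit per unit.

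More is known for special families. Attractive networks satisfy $Z_b\le Z$ (Ruozzi, 2012). For permanents the worst ratio is known exactly (Anari and Rezaei, 2019), also as a function of the girth (Dong and Jain, 2026). Guaranteed upper bounds on $Z$ come from the tree-reweighted free energy (Wainwright et al., 2005). On a dense graph, however, it retains only a vanishing fraction of each pairwise term in the Bethe entropy.

We show in section 2 that any fixed fraction can be retained, on every graph, at the price of a correction involving single units only. In section 3 we deduce that the Bethe estimate dominates a much stronger factorized bound than mean field. In section 4 we reduce the worst-case shortfall from one bit per unit to $0.381$ bits. Section 5 limits how much these results can be improved.

The proofs borrow from information theory. Section 2 combines an entropic Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009), which here arises as an optimality condition, with the copy construction of Zhang and Yeung (1998). Section 4 uses the principle that random evidence weakens correlations (Montanari, 2008), (Raghavendra and Tan, 2012), together with the area theorem for erasures (Ashikhmin et al., 2004). To our knowledge the resulting bounds are new.

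## 2 AN UPPER BOUND WITHOUT SPANNING TREES

The network has $n$ units $x_i\in\{0,1\}$ and at most one link $(ij)$ between any two of them. Its distribution is

$$p(x)=\frac{w(x)}Z,\qquad w(x)=\exp\Big(\sum_{(ij)}W_{ij}x_ix_j+\sum_ib_ix_i\Big),\tag{1}$$

with arbitrary real weights and biases. Multiplying $w$ by a constant rescales $Z$ and all its estimates alike, so we allow such a constant when convenient.

Following Welling and Teh, we describe the marginals by $q_i=\Pr(x_i=1)$ and $\xi_{ij}=\Pr(x_i=x_j=1)$, subject to

$$0\le q_i\le1,\qquad\max(0,q_i+q_j-1)\le\xi_{ij}\le\min(q_i,q_j).\tag{2}$$

Let $H_i$ be the entropy of unit $i$ and $I_{ij}$ the mutual information of the pair table, both in nats. For a counting number $\rho>0$, the fractional free energy (Wiegerinck and Heskes, 2003) is

$$F_\rho(q,\xi)=E-\sum_iH_i+\rho\sum_{(ij)}I_{ij},\qquad E=-\sum_{(ij)}W_{ij}\xi_{ij}-\sum_ib_iq_i.\tag{3}$$

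We write $F_\rho(q)$ for its minimum over $\xi$. This minimum is given by the formula of Welling and Teh with $W_{ij}/\rho$ in place of $W_{ij}$. The objective of BO is $F_b=F_1$, and the Bethe estimate is

$$Z_b=\exp\big(-\min_qF_b(q)\big).$$

Any joint distribution $r$ of $X=(X_1,\dots,X_n)$ has marginals satisfying (2). We write $H(r)$ for its entropy, and $E(r)$, $H_i(r)$, $I_{ij}(r)$ for the quantities above. Its total correlation is

$$C(r)=\sum_iH_i(r)-H(r)=\sum_iI(X_i;X_1,\dots,X_{i-1}),\tag{4}$$

where the second form is the chain rule. The exact free energy is $-\ln Z=E(p)-H(p)$.

The approximation (3) replaces $C$ by $\rho\sum I_{ij}$, which can be far too large. If all units are copies of one fair coin, then $C$ is of order $n$ while $\sum_{i<j}I_{ij}$ is of order $n^2$. The next lemma shows that this cannot happen at the minimum of a suitable objective.

**Lemma 1** *Let $\rho>0$ and let $L$ be a linear function of $r$. If $r$ minimizes*

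$$G(r)=L(r)-H(r)+\rho\sum_iH_i(r)\tag{5}$$

*over all joint distributions, then*

$$\rho\sum_{i<j}I_{ij}(r)\le C(r).\tag{6}$$

To prove this, let $X$ have distribution $r$ and let $V$ be any finite random variable defined jointly with $X$. Each conditional distribution $r(\cdot\mid V=v)$ competes with $r$ in (5). These distributions average to $r$, so the linear terms cancel in

$$0\le\sum_v\Pr(V=v)\,G\big(r(\cdot\mid V=v)\big)-G(r)=I(V;X)-\rho\sum_jI(V;X_j).\tag{7}$$

Now fix $i$. Given $X$, draw $V$ afresh from the conditional distribution of $X_i$ given $X_1,\dots,X_{i-1}$. Then $V$ depends on $X$ only through these $i-1$ units, and its joint distribution with them is the same as that of $X_i$. Hence

$$I(V;X)=I(X_i;X_1,\dots,X_{i-1}),\qquad I(V;X_j)=I_{ij}(r)\quad\text{for }j<i.$$

The informations $I(V;X_j)$ with $j\ge i$ are nonnegative, so (7) gives

$$\rho\sum_{j<i}I_{ij}(r)\le I(X_i;X_1,\dots,X_{i-1}).$$

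Summing over $i$ and using (4) proves the lemma.

Let $d(q\|a)=q\ln\frac qa+(1-q)\ln\frac{1-q}{1-a}$ be the binary Kullback–Leibler divergence.

**Theorem 1** *For every network, every $0<\rho\le1$ and every $a\in(0,1)^n$,*

$$\ln Z\le\max_q\Big[-F_\rho(q)+\rho\sum_id(q_i\|a_i)\Big].\tag{8}$$

For the proof, take

$$G(r)=E(r)-H(r)-\rho\sum_id(q_i\|a_i),$$

where $q$ denotes the marginals of $r$. This has the form (5), because $d(q_i\|a_i)$ is $-H_i(r)$ plus a linear function of $r$. It is continuous on the simplex, so it has a minimizer $r$, with marginals $(q,\xi)$. Then

$$-\ln Z\ \ge\ G(p)\ \ge\ G(r)=E(r)-\sum_iH_i(r)+C(r)-\rho\sum_id(q_i\|a_i).$$

By Lemma 1, $C(r)\ge\rho\sum_{(ij)}I_{ij}(r)$. The right side is therefore at least $F_\rho(q)-\rho\sum_id(q_i\|a_i)$, which proves (8).

If $F_\rho$ rises steeply enough around its minimum, placing $a$ there removes the correction. In appendix A we prove the following.

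**Corollary 1** *Let $0<\rho\le1$. If $F_\rho(q)+\rho\sum_iH_i$ is convex in $q$, then*

$$\ln Z\le-\min_qF_\rho(q).\tag{9}$$

*This condition holds whenever $\rho\le1-\lambda$, where $\lambda$ is the largest eigenvalue of the matrix with entries $|W_{ij}|/4$.*

Under this condition $F_\rho$ is strictly convex, so it has a single local minimum and descent yields a guaranteed bound. For comparison, a common counting number obtained from spanning trees is at most $(n-1)/m$ on a graph with $m$ links. On the complete graph this is $2/n$, however small the weights are.

## 3 RELATION TO MEAN FIELD AND THE $\alpha$-DIVERGENCES

Mean field belongs to a family of factorized lower bounds on $Z$ (Minka, 2005). For $0<\alpha\le1$ put

$$Z_\alpha=\max_\pi\Big(\sum_xw(x)^\alpha\,\pi(x)^{1-\alpha}\Big)^{1/\alpha},\tag{10}$$

where $\pi$ ranges over factorized distributions. The expression is a power mean of $w/\pi$, so $Z_\alpha$ is nondecreasing in $\alpha$. It tends to the mean field estimate $Z_{mf}$ as $\alpha\to0$ and equals $Z$ at $\alpha=1$.

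The familiar inequality $Z_b\ge Z_{mf}$ comes from setting $\xi_{ij}=q_iq_j$. For $\alpha>0$, the sum in (10) is itself a partition function on the same graph, with contributions from all its loops. Nevertheless, the Bethe estimate dominates it up to $\alpha=1/2$.

**Theorem 2** *Every network satisfies $Z_b\ge Z_{1/2}$. That is, for every factorized distribution $\pi$,*

$$\frac{Z_b}Z\ \ge\ \Big(\sum_x\sqrt{p(x)\pi(x)}\Big)^2.\tag{11}$$

By continuity we may assume that $\pi$ has marginals $a\in(0,1)^n$. The function $\sqrt{w\pi}$ defines a network on the same graph, with average energy

$$\tfrac12E+\tfrac12\sum_i\big[d(q_i\|a_i)+H_i\big].$$

Its fractional free energy $F'_{1/2}$ therefore satisfies

$$F'_{1/2}(q,\xi)-\tfrac12\sum_id(q_i\|a_i)=\tfrac12\Big[E-\sum_iH_i+\sum_{(ij)}I_{ij}\Big]=\tfrac12F_b(q,\xi).$$

Theorem 1 with $\rho=1/2$ now gives $\ln\sum_x\sqrt{w(x)\pi(x)}\le\frac12\ln Z_b$, which is (11).

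By Jensen's inequality, the right side of (11) is at least $e^{-KL(\pi\|p)}$ and also at least $e^{-KL(p\|\pi)}$. The first estimate recovers the comparison with mean field. In the second we can take $\pi$ to be the product of the true marginals.

**Corollary 2** *Every network satisfies $\ln Z-\ln Z_b\le C(p)$. If all weights are nonnegative, then $0\le\ln Z-\ln Z_b\le C(p)$.*

The lower bound in the second statement is the theorem of Ruozzi (2012). The direction of the divergence matters for large weights. When some states are nearly forbidden, $KL(\pi\|p)$ heavily penalizes any $\pi$ that gives them mass, while $KL(p\|\pi)$ does not.

Theorem 2 also turns the unmodified Bethe objective into an upper bound. Apply it to the network with weights $2W$ and biases $2b-y$, taking $\pi(x)\propto e^{y\cdot x}$. For every $y\in\mathbb R^n$ this gives

$$Z(W,b)^2\ \le\ Z_b(2W,\,2b-y)\prod_i(1+e^{y_i}).\tag{12}$$

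## 4 CLAMPING AND VERY LARGE WEIGHTS

We now bound the shortfall in terms of the number of units. Let $\omega$ be the positive solution of $\omega e^\omega=2e^{-5/2}$, and put $c=(1+\omega)/3$. Since $0.143\,e^{0.143}>2e^{-5/2}$, we have $c<0.381$.

**Theorem 3** *Every network satisfies*

$$\ln Z-\ln Z_b\le c\sum_iH_i(p).\tag{13}$$

*In particular, $Z\le2^{0.381n}Z_b$.*

The true marginals need not be a good point of $F_b$, because their pairwise informations may sum to order $n^2$. We use the marginals given some evidence instead.

Draw $X$ from $p$. Independently, leave each unit hidden with probability $t$, and clamp the remaining set $A$ to the values $X_A$. The marginals of $p(\cdot\mid X_A)$ satisfy (2), so they compete in the minimization of $F_b$ for the original network. Their energy averages to $E(p)$. Their Bethe entropy averages to at least

$$S(t)=\mathbf E_A\Big[\sum_iH(X_i\mid X_A)-\sum_{i<j}I(X_i;X_j\mid X_A)\Big],\tag{14}$$

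in which we have also subtracted the informations of unlinked pairs. Hence $\ln Z_b\ge-E(p)+S(t)$, or

$$\ln Z-\ln Z_b\le H(p)-S(t)\qquad\text{for all }t\in[0,1].\tag{15}$$

Both terms on the right are determined by a single function of $t$, as we verify in appendix B.

**Lemma 2** *There is a polynomial $s(t)$, nondecreasing on $[0,1]$, such that*

$$s(1)=\sum_iH_i(p),\qquad\int_0^1s(t)\,dt=H(p),\qquad S(t)=t\,s(t)-\tfrac12t^2s'(t).\tag{16}$$

It remains to average (15) over $t$. Put $\tau=(\omega/2)^{1/3}$ and

$$\nu(t)=\frac2{3t}+\frac{4\tau^3}{3t^4},\qquad\tau\le t\le1.\tag{17}$$

This is a probability density. Indeed, the definition of $\omega$ gives $\ln(2/\omega)-\omega=5/2$, so

$$\int_\tau^1\nu(t)\,dt=\tfrac23\ln\tfrac1\tau+\tfrac49(1-\tau^3)=\tfrac29\big(\ln\tfrac2\omega-\omega\big)+\tfrac49=1.$$

It also satisfies

$$t\nu+\tfrac12(t^2\nu)'=1,\qquad\tfrac12\tau^2\nu(\tau)=\tau,\qquad\tfrac12\nu(1)=c.$$

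Integrating by parts, we find

$$\int_\tau^1S(t)\nu(t)\,dt=\int_\tau^1s(t)\,dt+\tau s(\tau)-c\,s(1).\tag{18}$$

Since $s$ is nondecreasing, $\tau s(\tau)\ge\int_0^\tau s(t)\,dt$. The right side of (18) is thus at least $H(p)-c\sum_iH_i(p)$. Together with (15), this proves Theorem 3.

## 5 EXAMPLES

**Mean field has no such guarantee.** Let $n$ be even and

$$w(x)=\exp\Big(-n\big(\textstyle\sum_ix_i-\frac n2\big)^2\Big).$$

Then $\binom n{n/2}\le Z\le2^n$. Write $v_i=q_i(1-q_i)$. A factorized distribution has energy at least $n\sum_iv_i$, and $H_i\le2\sqrt{v_i}$. Hence

$$\ln Z_{mf}\le\max_q\sum_i\big(2\sqrt{v_i}-nv_i\big)\le1.$$

The uniform distribution in (10), on the other hand, gives $Z_{1/2}\ge2^{-n}\binom n{n/2}^2\ge2^n/(n+1)^2$. So Theorem 2 can improve on the mean field comparison by a factor $2^{n-O(\log n)}$.

**Attractive triangles.** Take a triangle in which every disagreeing link costs energy $K$. As $K\to\infty$ we have $Z\to2$. A frozen state gives $F_b=0$, and the Bethe entropy never exceeds $3\ln2$. At the minimum, the disagreement probabilities therefore sum to at most $3\ln2/K$. By continuity the Bethe entropy tends to zero, because $\sum_iH_i=\sum_{(ij)}I_{ij}$ when all three links agree surely. The energy is nonnegative, so $Z_b\to1$.

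With $n/3$ disjoint triangles we get $Z/Z_b\to2^{n/3}$. The constant in Theorem 3 cannot be less than $1/3$. Taking $\pi$ to be a point mass on a ground state shows that (11) becomes an equality in this limit.

**Frustrated triangles.** If instead every agreeing link costs $K$, then $Z\le8e^{-K}$. The choice $q_i=1/2$, $\xi_{ij}=0$ gives $F_b=0$, so $Z_b\ge1$. No upper bound on $Z_b/Z$ can be independent of the weights.

**A fully connected ferromagnet.** Fix $0<\beta<1$ and let

$$w(x)=\exp\Big(\frac\beta n\sum_{i<j}(2x_i-1)(2x_j-1)\Big).$$

Here $\lambda<\beta$. By (22) below, $F_\rho$ is convex for every $\rho$, so by symmetry its minimum is at $q_i=1/2$. Minimizing over each pair table gives

$$-\min_qF_\rho(q)=n\ln2+\rho\binom n2\ln\cosh\frac\beta{\rho n}.\tag{19}$$

Corollary 1 with $\rho=1-\beta$ bounds $\ln Z-n\ln2$ by $\beta^2/(4(1-\beta))$, uniformly in $n$. The spanning tree value $\rho=2/n$ gives only $(n-1)\ln\cosh(\beta/2)$.

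The same network limits Theorem 2. By (19), $\ln Z_b-n\ln2\to\beta^2/4$ as $n\to\infty$. Take $\pi$ uniform in (10). Under $\pi$ we have $\ln w=\beta(M^2-1)/2$, where $M=n^{-1/2}\sum_i(2x_i-1)$ converges in distribution to a standard normal variable. Fatou's lemma gives

$$\liminf_{n\to\infty}\,(\ln Z_\alpha-n\ln2)\ \ge\ -\frac\beta2-\frac1{2\alpha}\ln(1-\alpha\beta).$$

For $\beta$ near $1$ this exceeds $\beta^2/4$ as soon as $-\ln(1-\alpha)>3\alpha/2$. That condition holds at $\alpha=0.583$. Since $Z_\alpha$ is nondecreasing, some network has $Z_b<Z_\alpha$ for all $\alpha\ge0.583$.

## 6 DISCUSSION

For very large weights the two kinds of Bethe error behave differently. An overestimate of $\ln Z$ can grow in proportion to the weights. An underestimate never exceeds the total correlation of the true distribution, nor $0.381$ bits per unit. A run of BO that ends with a larger underestimate has therefore missed the global minimum.

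Theorems 1–3 do not use the fact that the units are binary, except in the estimate $H_i\le\ln2$. With the same proofs they hold for pairwise models with positive potentials on any finite alphabet. For $k$ states per unit, Theorem 3 gives $Z\le k^{0.381n}Z_b$.

These guarantees concern the global optimum. The proofs exhibit good trial marginals, but computing them requires exact inference, so they do not provide an efficient initialization. In the convex setting of Corollary 1 no initialization is needed.

Two constants remain undetermined. The largest $\alpha$ for which $Z_b\ge Z_\alpha$ always holds lies between $1/2$ and $0.583$. The best constant in Theorem 3 lies between $1/3$ and $0.381$. We expect the triangles to be the worst case.

**Conjecture 1** *Every binary network with $n$ units satisfies $Z\le2^{n/3}Z_b$.*

Corollary 2, together with (15) at $t=0$, bounds the shortfall by $\min\{C(p),H(p)\}$. A counterexample would thus need an entropy strictly between one third and two thirds of $\sum_iH_i(p)$.

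## A PROOF OF COROLLARY 1

For a single link define $\phi_W(q_i,q_j)=\min_{\xi_{ij}}(-W\xi_{ij}+I_{ij})$, so that

$$F_\rho(q)=-\sum_i(b_iq_i+H_i)+\rho\sum_{(ij)}\phi_{W_{ij}/\rho}(q_i,q_j).\tag{20}$$

We need the Hessian of $\phi_W$, which is known (Watanabe and Fukumizu, 2009) and quickly derived. For interior marginals, the minimizing table is proportional to $\exp(Wx_ix_j+ux_i+u'x_j)$ for some fields $u,u'$. The function $\phi_W-H_i-H_j$ is the Legendre transform of its log normalizer. Its gradient is therefore $(u,u')$, and its Hessian is the inverse covariance matrix of the table.

Let $\kappa$ be the correlation coefficient of the table, and consider the displacement $\delta q_i=z_i\sqrt{q_i(1-q_i)}$. The second derivative of $-H_i$ in this direction is $z_i^2$. That of $\phi_W$ is

$$\frac{\kappa^2(z_i^2+z_j^2)-2\kappa z_iz_j}{1-\kappa^2}\ \ge\ -\frac{2|\kappa|}{1+|\kappa|}\,|z_iz_j|\ \ge\ -2|\kappa z_iz_j|.\tag{21}$$

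The square of $\kappa$ is the product of the two regression slopes,

$$\kappa^2=\big(\sigma(u+W)-\sigma(u)\big)\big(\sigma(u'+W)-\sigma(u')\big),$$

where $\sigma$ is the sigmoid. Since $\sigma'\le1/4$, we have $|\kappa|\le|W|/4$. By (20), the second derivative of $F_\rho$ is at least

$$\sum_iz_i^2-2\sum_{(ij)}\frac{|W_{ij}|}4|z_iz_j|\ \ge\ (1-\lambda)\sum_iz_i^2.\tag{22}$$

Hence $F_\rho+\rho\sum_iH_i$ is convex when $\rho\le1-\lambda$.

Now assume only this convexity, and let $a$ minimize $F_\rho$. The log odds of $q_i$ lie between $u$ and $u+W$, so the partial derivatives of $\phi_W$ are bounded by $|W|$. The entropy has infinite slope at the boundary. Consequently $a$ is interior, and the gradient of $F_\rho$ vanishes there.

The convex function $F_\rho+\rho\sum_iH_i$ lies above its tangent plane at $a$. The function $-H_i$ exceeds its tangent at $a_i$ by exactly $d(q_i\|a_i)$. Adding these statements gives

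$$F_\rho(q)\ge F_\rho(a)+\rho\sum_id(q_i\|a_i).$$

The maximum in (8) is therefore attained at $q=a$, and (9) follows.

## B PROOF OF LEMMA 2

Give unit $i$ its own probability $t_i$ of being hidden, and let

$$h(t_1,\dots,t_n)=\mathbf E_AH(X\mid X_A).$$

This function is affine in each $t_i$, so a partial derivative is the difference between its values at $t_i=1$ and $t_i=0$. By the chain rule for entropy,

$$\partial_ih=\mathbf E_AH(X_i\mid X_{A\setminus\{i\}}),\qquad\partial_i\partial_jh=\mathbf E_AI(X_i;X_j\mid X_{A\setminus\{i,j\}})\quad(i\ne j).\tag{23}$$

Define $s(t)=\frac d{dt}h(t,\dots,t)$. Then $s=\sum_i\partial_ih$ and $s'=2\sum_{i<j}\partial_i\partial_jh\ge0$.

At $t=1$ the set $A$ is empty, so $s(1)=\sum_iH_i(p)$ and $h=H(p)$. At $t=0$ every unit is clamped, so $h=0$. This gives the first two identities in (16).

A term of (14) vanishes unless the units it involves are hidden, and that event is independent of the rest of $A$. Therefore

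$$\mathbf E_AH(X_i\mid X_A)=t\,\partial_ih,\qquad\mathbf E_AI(X_i;X_j\mid X_A)=t^2\,\partial_i\partial_jh.$$

Summing gives the third identity.

## References

Anari, N. and Rezaei, A. (2019). A tight analysis of Bethe approximation for permanent. *FOCS*.

Ashikhmin, A., Kramer, G. and ten Brink, S. (2004). Extrinsic information transfer functions: model and erasure channel properties. *IEEE Transactions on Information Theory*, 50.

Carlen, E. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*, 19.

Dong, D. and Jain, V. (2026). Optimal girth-dependent bounds for the Bethe approximation of the permanent. arXiv:2609.02017.

Jain, V., Koehler, F. and Risteski, A. (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*.

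Minka, T. (2005). Divergence measures and message passing. Technical report, Microsoft Research.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Ruozzi, N. (2012). The Bethe partition function of log-supermodular graphical models. *NIPS*. arXiv:1202.6035.

Wainwright, M., Jaakkola, T. and Willsky, A. (2005). A new class of upper bounds on the log partition function. *IEEE Transactions on Information Theory*, 51.

Watanabe, Y. and Fukumizu, K. (2009). Graph zeta function in the Bethe free energy and loopy belief propagation. *NIPS*. arXiv:1002.3307.

Weller, A. and Jebara, T. (2014). Clamping variables and approximate inference. *NIPS*.

Welling, M. and Teh, Y. W. (2001). Belief optimization for binary networks: a stable alternative to loopy belief propagation. *UAI*. arXiv:1301.2317.

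Wiegerinck, W. and Heskes, T. (2003). Fractional belief propagation. *Advances in Neural Information Processing Systems*, 15.

Yedidia, J., Freeman, W. and Weiss, Y. (2000). Generalized belief propagation. *NIPS*.

Zhang, Z. and Yeung, R. (1998). On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 44.
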